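# Tight Regret Bounds in Adversarial Multi-agent Multi-armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial multi-agent Multi-armed Bandit, $M$ clients on a graph observe only their own losses but are evaluated on the mean loss of all clients. Xu and Klabjan state a regret lower bound of order $T^{2/3}$ on certain connected graphs. Later work gives spectral bounds that match, up to logarithmic factors, on particular graphs. We determine the minimax regret of every client on every graph up to an absolute constant. With $K$ arms, horizon $T$ and graph distance $d$, for client $m$ it is

$$\min\Big\{T,\sqrt{KT/M}\Big\}+\frac1M\sum_{u}\min\Big\{T,\sqrt{(1+d(u,m))\,T\log K}\Big\},$$

and one policy attains this rate at all clients simultaneously. For the regret averaged over clients, we show that the diameter $D$ enters only additively, through the bound $O(\sqrt{KT/M}+\sqrt{T\log K}+D\log K)$. Capped at $T$, this bound is tight on every connected graph when $T\ge D^2\log K$, and at every horizon on the graphs of Xu and Klabjan. These results extend and correct the $T^{2/3}$ bounds.

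## 1 Introduction

In Multi-armed Bandit (MAB), a player pulls one of $K$ arms in each of $T$ steps and sees only the loss of that arm. Regret compares the player's total loss with that of the best fixed arm. For adversarial losses the minimax regret has order $\sqrt{KT}$ (Auer et al. 2002; Audibert and Bubeck 2009).

In multi-agent MAB, $M$ clients play at the same time and exchange messages along the edges of a graph. When they all face the same losses, communication speeds up learning but is not indispensable (Cesa-Bianchi et al. 2016; Bar-On and Mansour 2019; Yi and Vojnović 2023b). We study the heterogeneous problem, where each client has its own losses and an arm is judged by its mean loss over all clients. For stochastic losses, delays are known to contribute additively to the regret (Joulani et al. 2013; Martínez-Rubio et al. 2019; Peng 2026). For adversarial losses, a delay of $n$ steps multiplies the full-information regret of a single player by $\sqrt n$ (Weinberger and Ordentlich 2002).

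Yi and Vojnović (2023a) introduced the heterogeneous adversarial problem and set the goal of characterizing the worst-case regret of each client. They proved an upper bound of order $T^{2/3}$ and, on a particular family of graphs, a lower bound of order $\sqrt T$. Xu and Klabjan (2023, Theorems 8 and 9) considered the regret averaged over clients, on connected graphs having two sets of $M/4$ clients at distance $\Omega(M)$. They state a lower bound of order $T^{2/3}$ when $M=\Omega(T^{1/3})$ and when $M=T^{2/15}$. The dependence on general $M$, $K$ and graphs was left open.

The strongest result we know is due to Qiu, Zhang and Cesa-Bianchi (2026). Using only gossip with a matrix of spectral gap $\rho$, they bound the regret of the worst client by

$$O\Big(\sqrt{\big(\rho^{-1/2}\log(KTM)+K/M\big)\,T\log K}\Big).\tag{1}$$

They match (1) up to logarithmic factors by adapting the construction of Yi and Vojnović. This does not identify the optimal regret on a given graph or its dependence on a client's position. It also does not say whether the averaged regret behaves like the regret of the worst client.

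We address these questions with messages of unrestricted content, as in the lower bounds of Yi and Vojnović and of Xu and Klabjan. Our contributions are the following.

- We determine the minimax regret of every client on every graph, connected or not, for all $K$, $M$ and $T$, with no logarithmic gap. It is governed by the mean of the square roots of the client's distances. One policy is optimal for all clients at once, and it improves on (1) by a power of $M$ on some graphs.
- We prove that the averaged regret pays only an additive $O(D\log K)$ for communication, although the losses are adversarial. For long horizons, every connected graph has the same rate as the complete graph.
- We determine both regrets on the graphs of Xu and Klabjan. For fixed $K$, individual regret reaches order $T^{2/3}$ exactly when $M=\Omega(T^{1/3})$, and averaged regret exactly when $M=\Omega(T^{2/3})$.

Section 2 sets up the problem. Section 3 proves the lower bounds, and Section 4 gives the policies that match them. Section 5 lists open questions, and the Appendix contains the deferred proofs.

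## 2 Problem Formulation

There are $M\ge2$ clients, $K\ge2$ arms and $T\ge1$ steps. The clients are the vertices of an undirected graph $G$, and they know $G$, $K$ and $T$. Let $d(u,m)$ be the graph distance, which is infinite between components, and let $D$ be the diameter. Put $n(u,m)=1+d(u,m)$.

An *instance* is a table of losses $\ell^m_t\in[0,1]^K$ fixed before play. (Rewards are one minus losses.) At step $t$, client $m$ pulls an arm $a^m_t$ and observes $\ell^m_t(a^m_t)$. Its *record* for that step consists of its random bits, its arm and its observation. In the full-information setting the record contains all of $\ell_t^m$.

Following Yi and Vojnović (2023a), the record of client $u$ for step $s$ is available to client $m$ from step $s+n(u,m)$ onward. A *policy* chooses each client's arm from its available records and fresh random bits. The triangle inequality gives two facts, the first by induction on $t$.

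- **Causality.** Given all random bits, $a^m_t$ is a function of the vectors $\ell^u_s$ with $s+n(u,m)\le t$.
- **Relaying.** Whatever client $c$ can compute from its available records at step $t$, client $m$ can compute at step $t+d(c,m)$.

The global loss is $\bar\ell_t=\frac1M\sum_m\ell^m_t$. The *individual regret* and the *averaged regret* are

$$R^m_T=E\sum_{t=1}^T\bar\ell_t(a^m_t)-\min_i\sum_{t=1}^T\bar\ell_t(i),\qquad \bar R_T=\frac1M\sum_mR^m_T .$$

The bound (1) concerns $\max_mR_T^m$, while the regret calculations of Xu and Klabjan concern $\bar R_T$. Their displayed definition evaluates each pulled arm by its local reward. Read literally, that quantity is at most the mean of $M$ single-player regrets and is $O(\sqrt{KT})$ without any communication, so we follow their calculations.

The minimax value of a regret is its infimum over policies of its supremum over instances. Logarithms are natural. We write

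$$L=\log K,\qquad B=\sqrt{KT/M},\qquad \phi(n)=\min\{T,\sqrt{nTL}\},$$

$$\Gamma_m=\frac1M\sum_u\phi(n(u,m)),\qquad \Phi_m=\min\{T,B\}+\Gamma_m .$$

The function $\phi$ is nondecreasing and subadditive, so $\phi(n(m,c))\le\phi(n(u,m))+\phi(n(u,c))$. Averaging over $u$ gives

$$\phi(n(m,c))\le\Gamma_m+\Gamma_c\qquad\text{for all clients } m,c.\tag{2}$$

Finally, $e_i$ is the $i$th unit vector and $\mathcal P$ is the probability simplex in $\mathbb R^K$. For $y\in\mathcal P$, let $\mathrm{Var}_y(g)=\sum_iy(i)(g(i)-\langle y,g\rangle)^2$.

## 3 Lower Bound Analyses

Each proof below draws a random instance with a distinguished arm $J$ and bounds the expected regret against $J$. Some fixed instance then has at least that much regret.

We begin with the cost of bandit feedback. Bounds of this form are known (Seldin et al. 2014; Qiu et al. 2026), and we include one for completeness.

**Theorem 1.** *For every graph, policy and client $m$, each of $R^m_T$ and $\bar R_T$ is at least $\frac1{32}\min\{T,B\}$ on some instance.*

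*Proof sketch.* The clients make $MT$ observations in total. These do not suffice to locate an arm whose advantage has order $\sqrt{K/(MT)}$. The details are in the Appendix. ∎

### 3.1 Individual regret

The usual construction for delayed feedback repeats a loss over a block whose length is the delay (Weinberger and Ordentlich 2002; Yi and Vojnović 2023a). It exploits one distance at a time. To make all distances contribute, we drive every client by the same noise sequence. Each client's loss looks as far ahead in that sequence as its distance from $m$ permits.

**Theorem 2.** *For every graph, client $m$ and policy, even with full information, there is an instance with $R^m_T\ge\Gamma_m/30$.*

*Proof.* Let $\epsilon=\sqrt{L/(2T)}$, and let $J$ be a uniformly random arm. Given $J$, let $\xi_t(i)$, for $t\ge1$ and $1\le i\le K$, be independent Gaussians with variance $1$ and mean $\epsilon\mathbf 1\{i=J\}$. Write $n_u=n(u,m)$. If $n_u<\infty$, set

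$$\ell^u_s(i)=\mathbf 1\{\xi_s(i)+\xi_{s+1}(i)+\dots+\xi_{s+n_u-1}(i)\le0\}.$$

If $n_u=\infty$, set $\ell^u_s(i)=\frac12\mathbf 1\{i\ne J\}$.

Given $J$, the mean of $\ell^u_s(i)$ is $\frac12$ for $i\neq J$ and $\frac12-\Delta_u$ for $i=J$. Here $\Delta_u=P(0\le Z\le\epsilon\sqrt{n_u})$ for a standard Gaussian $Z$. The function $z\mapsto P(0\le Z\le z)$ is increasing and concave on $[0,\infty)$, and it exceeds $\frac13$ at $z=1$. Hence

$$\Delta_u\ge\tfrac13\min\{1,\epsilon\sqrt{n_u}\}\ge\frac{\phi(n_u)}{3\sqrt2\,T}.$$

By causality, $a^m_t$ is a function of the random bits and $\xi_1,\dots,\xi_{t-1}$. The losses of step $t$ are functions of $J$ and $\xi_t,\xi_{t+1},\dots$. Given $J$, they are therefore independent of $a_t^m$, and

$$E[\bar\ell_t(a^m_t)-\bar\ell_t(J)]=P(a^m_t\ne J)\,\frac1M\sum_u\Delta_u\ge P(a^m_t\ne J)\,\frac{\Gamma_m}{3\sqrt2\,T}.\tag{3}$$

Let $E_0$ denote expectation when all the Gaussians are centered. Let $\Lambda_i$ be the likelihood ratio of $(\xi_1,\dots,\xi_{t-1})$ given $J=i$ with respect to the centered law. Then $E_0\Lambda_i^2=e^{\epsilon^2(t-1)}\le\sqrt K$, so

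$$P(a^m_t=J)=\frac1KE_0\Lambda_{a^m_t}\le\frac1K\Big(E_0\sum_i\Lambda_i^2\Big)^{1/2}\le K^{-1/4}\le\frac67 .$$

Summing (3) over $t$ gives regret at least $\Gamma_m/(21\sqrt2)\ge\Gamma_m/30$. ∎

**Remark.** Theorems 1 and 2 show that the minimax regret of client $m$ is at least $\Phi_m/62$. If a fraction $p$ of the clients is unreachable from $m$, then $\Gamma_m\ge pT$, which recovers linear regret on disconnected graphs. The use of one noise sequence for all time scales was suggested by the condition of Maxwell and Woodroofe (2000) for sums of stationary processes, in which scales add in a similar way.

### 3.2 Averaged regret

Theorem 2 cannot be averaged over $m$. Its instance depends on $m$, and other clients may predict the losses on that instance and have negative regret. We therefore use instances on which no client can outperform $J$ in expectation.

**Theorem 3.** *Let $I_0,I_1$ be nonempty sets of clients at distance $d(I_0,I_1)$ in any graph. For every policy, even with full information, there is an instance with*

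$$\bar R_T\ge\max\Big\{\frac{\phi(1)}{30},\ \frac{|I_0||I_1|}{2M^2}\min\big\{T,\,(1+d(I_0,I_1))\lfloor\log_2K\rfloor\big\}\Big\}.$$

*Proof.* For the first term, use the construction of Theorem 2 with $n_u=1$ for all $u$. Every client's arm at step $t$ then depends only on the random bits and $\xi_1,\dots,\xi_{t-1}$. The same calculation applies to all clients on one random instance.

For the second term we use a delayed version of the halving adversary (Littlestone 1988). Let $h=\lfloor\log_2K\rfloor$ and $n=\min\{T,1+d(I_0,I_1)\}$. Label $2^h$ of the arms by the binary strings of length $h$, and draw $J$ uniformly among them. Cut time into windows of $n$ steps.

Clients outside $I_0$ always have zero loss. In window $b$, clients in $I_0$ have loss $0$ on the labeled arms that agree with $J$ in the first $\min\{b,h\}$ bits, and loss $1$ on all other arms. Arm $J$ never incurs loss, so every client has nonnegative regret.

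Let $m\in I_1$, and let $t$ lie in a window $b\le h$. By causality, $a^m_t$ depends on $J$ only through its first $b-1$ bits. With probability at least $\frac12$, this arm therefore has global loss $|I_0|/M$. Sum over the first $\min\{T,nh\}$ steps and over $m\in I_1$, and divide by $M$. ∎

## 4 Upper Bound Analyses

Both of our policies use Follow-the-Regularized-Leader with the Shannon–Tsallis regularizer of Zimmert and Seldin (2020). Both run interleaved copies of it on blocks of steps. Interleaving goes back to Weinberger and Ordentlich (2002), and Qiu et al. (2026) apply it to blocks in the present problem. We need the following form of the standard analysis, which is proved in the Appendix.

**Lemma.** *Let $\beta>0$ and $0<\alpha_1\le\dots\le\alpha_S$. Let $g_b,\hat g_b\in\mathbb R^K$ satisfy $g_b(i)\le\alpha_b/4$ and $\hat g_b(i)\ge-\alpha_b/4$ for all $b$ and $i$. Define*

$$\psi_b(y)=\alpha_b\Big(L+\sum_iy(i)\log y(i)\Big)+4\beta\Big(\sqrt K-\sum_i\sqrt{y(i)}\Big),$$

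$$y_b=\arg\min_{y\in\mathcal P}\ \sum_{b'<b}\langle\hat g_{b'},y\rangle+\psi_b(y).\tag{4}$$

*Then every $y_b$ has positive coordinates, and for every $e\in\mathcal P$,*

$$\sum_{b=1}^S\langle\hat g_b,y_b-e\rangle\le\alpha_SL+4\beta\sqrt K+\sum_{b=1}^S\Big[\frac3{\alpha_b}\mathrm{Var}_{y_b}(g_b)+\frac3\beta\sum_iy_b(i)^{3/2}\big(\hat g_b(i)-g_b(i)\big)^2\Big].$$

The inequality is deterministic, so it also applies when $\alpha_b$ and $g_b$ depend on the play.

### 4.1 Individual regret

**Theorem 4.** *There is an absolute constant $C$ such that, for all $G$, $K$ and $T$, one policy with bandit feedback satisfies $R^m_T\le C\,\Phi_m$ for every client $m$ and every instance. Hence the minimax regret of client $m$ is $\Theta(\Phi_m)$.*

*Proof sketch.* We group the clients into levels by their distance from a central client. Each level has a learner responsible only for that level's share of the global loss. A level that holds a fraction $w$ of the clients at distance $n$ then costs about $w\sqrt{nTL}$.

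The learners are tied together by an $\ell_1$ penalty on disagreement with the innermost learner. The price of a level's disagreement rises as the disagreement accumulates, and the penalties already collected pay for the rise. This gives low global regret to the outer learners as well, so distant clients can afford to sample from them.

One copy of this system is optimal for one chosen level. The guarantees at other levels degrade slowly enough that a mixture of copies is optimal everywhere. The full proof is in the Appendix. ∎

**Remark.** By (2), $\max_m\Gamma_m$ lies between $\phi(1+D)/2$ and $\phi(1+D)$. The minimax regret of the worst client is therefore

$$\Theta\Big(\min\Big\{T,\sqrt{(K/M+D\log K)\,T}\Big\}\Big).$$

For two examples, fix $K$ and let $T\ge M$.

- On two equal cliques joined by one edge, Theorem 4 gives $O(\sqrt T)$. Testing with the vector that is $+1$ on one clique and $-1$ on the other shows that every gossip matrix has $\rho\le4/M$. Thus (1) is at least of order $M^{1/4}\sqrt T$. This gain uses the freedom to relay records, which the gossip model does not allow.
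- On a clique with a pendant path of $M^{2/3}$ vertices, the end of the path has minimax regret $\Theta(M^{1/3}\sqrt T)$, while the clique clients have $\Theta(\sqrt T)$. A bound based on the square root of their mean delay would give them only $M^{1/6}\sqrt T$.

### 4.2 Averaged regret

The averaged regret depends only on the mean of the clients' distributions. Suppose each client corrects a common, outdated distribution by a *linear* function of its own recent losses. The mean correction is then the same function of the recent global losses, although no client knows them. We show that the resulting gain cancels the multiplicative cost of delay.

**Theorem 5.** *For every connected graph and all $K$ and $T$, there is a policy with bandit feedback that satisfies, on every instance,*

$$\bar R_T\le14\sqrt{KT/M}+3\sqrt{T\log K}+48D\log K .$$

*Proof.* Put $\alpha=24D+\sqrt{T/L}$, $\beta=\sqrt{T/M}$ and $\kappa=24/\alpha\le1/D$. Cut time into blocks $\mathcal T_1,\mathcal T_2,\dots$ of $D$ steps, the last possibly shorter. In block $b$ all clients hold a common distribution $y_b$.

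At step $t\in\mathcal T_b$, client $m$ tosses a fair coin.

- On heads it *probes*, which means that it draws its arm from $y_b$.
- On tails it repeats the arm of step $s$ with probability $\kappa(1-\ell^m_s(a^m_s))$, for each earlier step $s\in\mathcal T_b$ at which it probed. These probabilities sum to at most $\kappa D\le1$. With the remaining probability it draws from $y_b$.

Define

$$g_b=\sum_{t\in\mathcal T_b}\bar\ell_t,\qquad\hat g_b(i)=\frac1M\sum_{t\in\mathcal T_b}\sum_m\frac{2\ell^m_t(i)}{y_b(i)}\mathbf 1\{m\text{ probes at }t,\ a^m_t=i\}.$$

The distributions $y_b$ come from two copies of (4) with $\alpha_b=\alpha$, one for odd blocks and one for even blocks. All records of block $b$ are available to everyone at the first step of block $b+2$, so this is a valid policy.

*The common distributions.* Given the history before block $b$, the terms of $\hat g_b(i)$ are independent. Thus $\hat g_b(i)$ has conditional mean $g_b(i)$ and conditional variance at most $2|\mathcal T_b|/(My_b(i))$. Also $g_b(i)\le D\le\alpha/4$ and $\hat g_b(i)\ge0$. Apply the Lemma to both copies, take expectations, and use $\sum_i\sqrt{y_b(i)}\le\sqrt K$. For the best arm $i^*$ this gives

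$$E\sum_b\langle g_b,y_b-e_{i^*}\rangle\le2\alpha L+8\beta\sqrt K+\frac{6T\sqrt K}{\beta M}+\frac3\alpha E\sum_b\mathrm{Var}_{y_b}(g_b).\tag{5}$$

*The gain from repetition.* Fix a block $b$, and write $y=y_b$ and $H=\mathrm{diag}(y)-yy^\top$. Then $v^\top Hv=\mathrm{Var}_y(v)$ for every $v$. In this paragraph $s$ and $t$ range over $\mathcal T_b$. Given the history before step $t$, the law of $a^m_t$ is

$$y+\frac\kappa2\sum_{s<t}\mathbf 1\{m\text{ probes at }s\}\big(1-\ell^m_s(a^m_s)\big)\big(e_{a^m_s}-y\big).$$

Given only the history before the block, its law is therefore

$$y+\frac\kappa4\sum_{s<t}\sum_iy(i)\big(1-\ell^m_s(i)\big)(e_i-y)=y-\frac\kappa4\sum_{s<t}H\ell^m_s .$$

Averaging over $m$ replaces $\ell^m_s$ by $\bar\ell_s$. The conditional expected global loss of the block, averaged over clients, is thus

$$\langle g_b,y\rangle-\frac\kappa4\sum_{t}\sum_{s<t}\bar\ell_t^{\,\top}H\bar\ell_s=\langle g_b,y\rangle-\frac\kappa8\mathrm{Var}_y(g_b)+\frac\kappa8\sum_t\mathrm{Var}_y(\bar\ell_t).\tag{6}$$

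Since $\kappa/8=3/\alpha$, the negative term in (6) cancels the last term in (5). Using $\mathrm{Var}_y(\bar\ell_t)\le\frac14$, we conclude that

$$\bar R_T\le2\alpha L+14B+\frac{3T}{4\alpha}\le48DL+3\sqrt{TL}+14B.\qquad∎$$

**Remark.** If $T\ge D^2\log K$, then $DL\le\sqrt{TL}$. By Theorems 1, 3 and 5, the minimax averaged regret is then $\Theta(\min\{T,B+\sqrt{TL}\})$ on every connected graph. The repetition step resembles the reinforcement rule of Cross (1973), and it plays the role that optimistic predictions play in learning with delays (Hsieh et al. 2022). The point here is its exact linearity, which permits averaging over clients.

### 4.3 Graphs with two distant sets

We now return to the graphs in the $T^{2/3}$ theorems of Xu and Klabjan. No expansion assumption is needed.

**Theorem 6.** *Fix $\eta>0$. Let $G$ be connected and contain two sets of at least $M/4$ clients at distance at least $\eta M/8$. Up to factors depending only on $\eta$, and for all $K$, $M$ and $T$, the minimax regret of each client is*

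$$\min\Big\{T,\ \sqrt{KT/M}+\sqrt{MT\log K}\Big\},$$

*and the minimax averaged regret is*

$$\min\Big\{T,\ \sqrt{KT/M}+\sqrt{T\log K}+M\log K\Big\}.$$

*Proof.* Every client $m$ is at distance at least $\eta M/16$ from one of the two sets, and $D<M$. Hence $\frac14\phi(1+\eta M/16)\le\Gamma_m\le\phi(M)$, and Theorem 4 gives the first rate. For the second rate, the lower bound follows from Theorems 1 and 3. The upper bound follows from Theorem 5 and $\bar R_T\le T$. ∎

**Remark.** For fixed $K$ the rates are as follows.

| Number of clients | Individual regret | Averaged regret |
|---|---|---|
| $M=T^{2/15}$ | $T^{17/30}$ | $T^{1/2}$ |
| $M=T^{1/3}$ | $T^{2/3}$ | $T^{1/2}$ |
| $M=T^{2/3}$ | $T^{5/6}$ | $T^{2/3}$ |

Thus, for fixed $K$, Theorem 8 of Xu and Klabjan (2023) holds for individual regret, but for averaged regret it requires $M=\Omega(T^{2/3})$. Their Theorem 9 holds for neither regret. Constructions with repeated losses do not transfer to the average because clients near the source of the losses can profit from the repetition, as (6) shows.

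## 5 Conclusion

We have determined the minimax regret of each client in adversarial multi-agent MAB on every graph, and shown that all clients can attain it together. We have also shown that averaged regret behaves differently, since communication costs it only an additive term.

Three questions remain open. First, for $T<D^2\log K$ our bounds on the averaged regret do not match on all graphs. Second, Theorems 4 and 5 use different policies, and we do not know whether one policy can achieve both guarantees. Third, our policies know the graph and relay records, so the exact rates under gossip alone are not settled here.

## Appendix: Proof of Results in Sections 3 and 4

### Proof of Theorem 1

Let $\epsilon=\frac18\min\{1,\sqrt{K/(MT)}\}$, and let $J$ be a uniformly random arm. Given $J$, let the $\ell^u_t(i)$ be independent Bernoulli variables with mean $\frac12-\epsilon\mathbf 1\{i=J\}$. Let $P_i$ be the law of all records given $J=i$, and let $P_0$ be their law when all means are $\frac12$. Let $N_i$ be the total number of pulls of arm $i$, so that $\sum_iN_i=MT$.

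The chain rule for relative entropy gives

$$\mathrm{KL}(P_0,P_i)=-\tfrac12\log(1-4\epsilon^2)\,E_0N_i\le4\epsilon^2E_0N_i.$$

By the inequalities of Pinsker and Jensen, for all $m$ and $t$,

$$P(a^m_t=J)\le\frac1K\sum_i\Big(P_0(a^m_t=i)+\epsilon\sqrt{2E_0N_i}\Big)\le\frac1K+\epsilon\sqrt{\frac{2MT}K}\le\frac34 .$$

On this random instance, every client therefore has expected regret at least $\epsilon T/4=\frac1{32}\min\{T,B\}$. Both claims follow. ∎

### Proof of the Lemma

Let $F_b$ be the objective in (4), and put $\alpha_{S+1}=\alpha_S$. A partial derivative of $\psi_b$ tends to $-\infty$ as the corresponding coordinate tends to $0$, so $y_b$ has positive coordinates. Hence $F_b(y)=F_b(y_b)+\mathcal D_b(y,y_b)$ on $\mathcal P$, where $\mathcal D_b$ is the Bregman divergence of $\psi_b$. Since $\psi_{b+1}\ge\psi_b\ge0$ on $\mathcal P$,

$$F_{b+1}(y_{b+1})\ge F_b(y_b)+\mathcal D_b(y_{b+1},y_b)+\langle\hat g_b,y_{b+1}\rangle .$$

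Sum over $b$, and use $F_1(y_1)\ge0$ and $F_{S+1}(y_{S+1})\le F_{S+1}(e)$. This gives

$$\sum_b\langle\hat g_b,y_b-e\rangle\le\alpha_SL+4\beta\sqrt K+\sum_b\big[\langle\hat g_b,y_b-y_{b+1}\rangle-\mathcal D_b(y_{b+1},y_b)\big].$$

Fix $b$. The bracket is unchanged when $\hat g_b$ is replaced by the vector with coordinates $h_i=\hat g_b(i)-\langle y_b,g_b\rangle\ge-\alpha_b/2$. Let $\chi(v)=\alpha_bv\log v-4\beta\sqrt v$ and $p_i=y_b(i)$. The bracket equals $\sum_i\omega_i(y_{b+1}(i))$, where

$$\omega_i(v)=h_i(p_i-v)-\big[\chi(v)-\chi(p_i)-\chi'(p_i)(v-p_i)\big].$$

For $v\ge2p_i$ we have $\omega_i'(v)\le\alpha_b/2-\alpha_b\log2<0$. For $0<v\le2p_i$ we have $\chi''(v)=\alpha_b/v+\beta v^{-3/2}\ge\chi''(p_i)/3$. Therefore

$$\sup_{v>0}\omega_i(v)\le\sup_{x\in\mathbb R}\Big[h_ix-\frac{\chi''(p_i)}6x^2\Big]=\frac{3h_i^2}{2\chi''(p_i)}.$$

The claim follows from $h_i^2\le2(g_b(i)-\langle y_b,g_b\rangle)^2+2(\hat g_b(i)-g_b(i))^2$ and $1/\chi''(p_i)\le\min\{p_i/\alpha_b,\ p_i^{3/2}/\beta\}$. ∎

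### Proof of Theorem 4

The lower bound was proved in Section 3. We prove the upper bound without optimizing constants. Two ingredients have precedents. Bar-On and Mansour (2019) organize clients around centers in the homogeneous problem, and Cutkosky and Orabona (2018) enforce a constraint by adding the subgradient of a distance penalty to the loss.

**Step 1: Levels.** Let $c$ minimize $\Gamma_c$, so that $\Phi_c\le\Phi_m$ for all $m$. Regret never exceeds $T$, so we may assume $\Phi_c\le T/2$. Then $B\le\Phi_c$ and $\sqrt{TL}=\phi(1)\le\Phi_c$. Define

$$n_k=4^k\big\lceil\Phi_c^2/(TL)\big\rceil,\qquad r_k=\sqrt{n_kTL}=2^kr_0 .$$

We have $\Phi_c\le r_0\le\sqrt2\,\Phi_c\le T$. Let $N$ be the largest index with $r_N\le T$. For $0\le k\le N$,

$$n_kL=r_k^2/T\le r_k.\tag{7}$$

Let $V_0=\{u:n(u,c)\le n_0\}$, and let $V_k=\{u:n_{k-1}<n(u,c)\le n_k\}$ for $1\le k\le N$. Let $V_\infty$ contain the remaining clients, and put $w_k=|V_k|/M$.

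For $1\le k\le N$ we have $\phi(n(u,c))\ge r_k/2$ on $V_k$. On $V_\infty$ we have $\phi(n(u,c))\ge r_N>T/2$. Consequently

$$\sum_{k=1}^Nw_kr_k+w_\infty T\le2\Gamma_c\le2r_0,\qquad w_k\le2^{1-k}\quad(0\le k\le N).\tag{8}$$

By (2), $\phi(n(m,c))\le2\Gamma_m$. Thus $r_k\le4\Phi_m$ for $m\in V_k$ with $0\le k\le N$, and $T\le4\Phi_m$ for $m\in V_\infty$. Clients in $V_\infty$ may therefore play arbitrarily. It remains to give each client in $V_k$ regret $O(r_k)$.

Put $f^k_t=\frac1M\sum_{u\in V_k}\ell^u_t\in[0,w_k]^K$ and $f_t=\sum_{k=0}^Nf^k_t$. Let $e$ be the unit vector of the globally best arm. For a sequence $p=(p_t)$ of random distributions, write

$$\mathrm{Reg}(p)=E\sum_t\langle f_t,p_t-e\rangle .$$

Since $\bar\ell_t-f_t\in[0,w_\infty]^K$, inequality (8) shows that a client sampling from $p$ has regret at most $\mathrm{Reg}(p)+2r_0$.

**Step 2: The policy.** The policy runs *tracks* $j=0,\dots,N$. At step $t$, track $j$ recommends a distribution $q^{jk}_t$ to level $k$. Define

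$$\theta_{jk}=\begin{cases}4^{k-j},&j\ge k,\\(2/3)^{k-j},&j<k,\end{cases}\qquad\gamma_{jk}=\frac{\theta_{jk}}{\sum_{j'=0}^N\theta_{j'k}}\in\Big[\frac{\theta_{jk}}4,\ \theta_{jk}\Big].$$

At every step, each client in $V_k$ independently selects track $j$ with probability $\gamma_{jk}$ and draws its arm from $q^{jk}_t$.

Until Step 6 we fix a track $j$ and write $q^k_t=q^{jk}_t$. For $1\le k\le N$, let

$$\delta^k_t=\tfrac12\|q^k_t-q^0_t\|_1\in[0,1],\qquad z^k_t=\mathrm{sign}(q^k_t-q^0_t),$$

where the sign is taken coordinatewise. For $1\le k\le N$, define the *prices*

$$\lambda^k_1=\min\{1,\ w_k+4^{j-k}\},\qquad\lambda^k_{t+1}=\lambda^k_t\Big(1+\frac{\delta^k_t\,\mathbf 1\{\lambda^k_t<1\}}{102\,r_k}\Big),\tag{9}$$

and put $\lambda^0_t=1+\sum_{k=1}^N\lambda^k_t$. The *surrogate losses* are

$$s^k_t=f^k_t+\lambda^k_tz^k_t\quad(k\ge1),\qquad s^0_t=f^0_t-\sum_{k=1}^N\lambda^k_tz^k_t .$$

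Their estimates $\hat s^k_t$ are obtained by replacing $f^k_t$ with

$$\hat f^k_t(i)=\frac1M\sum_{u\in V_k}\frac{\ell^u_t(i)\,\mathbf 1\{u\text{ selects track }j\text{ at }t,\ a^u_t=i\}}{\gamma_{jk}\,q^k_t(i)} .$$

Level $k$ cuts time into blocks $\mathcal T_b$ of $n_k$ steps, the last possibly shorter, and uses $q^k_t=y_b$ throughout block $b$. The $y_b$ come from three copies of (4), one for each residue of $b$ modulo $3$. Let $\tau(b)$ be the first step of block $\max\{1,b-1\}$, and let $\sigma_k=2^{1-k}/(M\gamma_{jk})$. The copies use

$$\hat g_b=\sum_{t\in\mathcal T_b}\hat s^k_t,\qquad\alpha_b=\frac{16\,\lambda^k_{\tau(b)}\,r_k}{L},\qquad\beta=\tfrac12\sqrt{\sigma_kT}.$$

**Step 3: The policy respects the delays.** We check by induction that at step $t$, client $c$ can compute all recommendations and prices with time index at most $t$. The prices at step $t$ depend only on earlier recommendations. For $b\le3$, the distribution $y_b$ is uniform.

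For $b\ge4$, the distribution $y_b$ of level $k$ depends on prices up to step $\tau(b)=(b-2)n_k+1$. It also depends on recommendations, and on records of $V_k$, up to step $(b-3)n_k$. These records reach $c$ by step $(b-2)n_k$. So $c$ can compute $y_b$ at step $\tau(b)$, which completes the induction. By relaying, every client in $V_k$ can compute $y_b$ by step $\tau(b)+n_k$, the first step of block $b$.

**Step 4: Regret on the surrogate losses.** The prices are nondecreasing in $t$, and $\lambda^k_t\ge w_k$. Hence, for all $0\le k\le N$,

$$\|s^k_t\|_\infty\le2\lambda^k_t,\qquad\hat s^k_t(i)\ge-\lambda^k_t .$$

For $k\ge1$, (7) and (9) show that over $2n_k$ steps the price $\lambda^k$ grows by a factor of at most $\exp(2/(102L))\le2$. The same holds for $k=0$, because $n_0\le n_k$ for every $k$. Also $\lambda^k_t\le2$ for $k\ge1$, since such a price stops growing once it reaches $1$.

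Fix $k$ and let $g_b=\sum_{t\in\mathcal T_b}s^k_t$. On block $b$ we have $\lambda^k_t\le2\lambda^k_{\tau(b)}$. By (7),

$$\|g_b\|_\infty\le4\lambda^k_{\tau(b)}|\mathcal T_b|\le\alpha_b/4,\qquad\hat g_b(i)\ge-\alpha_b/4 .$$

So the Lemma applies to each of the three copies. We bound its terms in turn.

The leading terms of the three copies total at most $48\lambda^k_{T+1}r_k+12\beta\sqrt K$. By (7), the variance terms satisfy

$$\sum_b\frac3{\alpha_b}\mathrm{Var}_{y_b}(g_b)\le\sum_b\frac{3\lambda^k_{\tau(b)}\,n_k|\mathcal T_b|\,L}{r_k}\le3\lambda^k_{T+1}r_k .$$

Given the history before step $t$, the difference $\hat s^k_t(i)-s^k_t(i)=\hat f^k_t(i)-f^k_t(i)$ has mean zero. Since the clients sample independently, its conditional variance is at most $w_k/(M\gamma_{jk}q^k_t(i))\le\sigma_k/q^k_t(i)$. The distribution $y_b$ is determined before block $b$, and martingale differences are orthogonal. Therefore

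$$E\sum_iy_b(i)^{3/2}\big(\hat g_b(i)-g_b(i)\big)^2\le\sigma_k|\mathcal T_b|\sqrt K .$$

The zero conditional mean also lets us replace $\hat s^k_t$ by $s^k_t$ in the expectation of the left side of the Lemma. With our choice of $\beta$, we obtain

$$E\sum_t\langle s^k_t,q^k_t-e\rangle\le51\,r_k\,E\lambda^k_{T+1}+12\sqrt{\sigma_kKT}.\tag{10}$$

Since $\gamma_{jk}\ge\theta_{jk}/4$ and $B\le r_0$,

$$\sum_{k=0}^N\sqrt{\sigma_kKT}\le\sqrt8\,B\Big(2^j\sum_{k=0}^{j}8^{-k/2}+\sum_{k>j}(3/4)^{k/2}\Big)\le23\,r_j.\tag{11}$$

**Step 5: From surrogate losses to true losses.** The surrogate losses sum to $f_t$. For $k\ge1$, the inclusion $f^k_t\in[0,w_k]^K$ gives

$$\langle s^k_t,q^k_t-q^0_t\rangle\ge(2\lambda^k_t-w_k)\,\delta^k_t\ge\lambda^k_t\delta^k_t .$$

It follows that

$$\sum_{k=0}^N\langle s^k_t,q^k_t-e\rangle\ge\langle f_t,q^0_t-e\rangle+\sum_{k=1}^N\lambda^k_t\delta^k_t .$$

Now sum (10) over $k$. Using (11) and $r_0\lambda^0_{T+1}\le r_0+\sum_{k\ge1}r_k\lambda^k_{T+1}$, we get

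$$\mathrm{Reg}(q^0)+\sum_{k=1}^NE\sum_t\lambda^k_t\delta^k_t\le327\,r_j+\sum_{k=1}^N102\,r_k\,E\lambda^k_{T+1}.\tag{12}$$

The update (9) telescopes to

$$102\,r_k\lambda^k_{T+1}=102\,r_k\lambda^k_1+\sum_{t:\,\lambda^k_t<1}\lambda^k_t\delta^k_t .$$

By (8), the initial prices satisfy

$$\sum_{k=1}^Nr_k\lambda^k_1\le\sum_{k\le j}r_k+\sum_{k=1}^Nw_kr_k+\sum_{k>j}4^{j-k}r_k\le5r_j .$$

Substitute both into (12). The steps with $\lambda^k_t<1$ cancel, and we are left with

$$\mathrm{Reg}(q^0)+\sum_{k=1}^NE\sum_{t:\,\lambda^k_t\ge1}\delta^k_t\le837\,r_j.\tag{13}$$

The disagreement at the other steps is controlled by the growth of the price. We have $x\le2\log(1+x)$ on $[0,1]$, $\lambda^k_{T+1}\le2$ and $\lambda^k_1\ge4^{-(k-j)_+}$. Hence (9) gives

$$\sum_{t:\,\lambda^k_t<1}\delta^k_t\le204\,r_k\log\frac{\lambda^k_{T+1}}{\lambda^k_1}\le283\,\big(1+(k-j)_+\big)\,r_k.\tag{14}$$

Since $f_t\in[0,1]^K$, we have $\mathrm{Reg}(q^k)\le\mathrm{Reg}(q^0)+E\sum_t\delta^k_t$ for $k\ge1$. By (13) and (14), for all $0\le j,k\le N$,

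$$\mathrm{Reg}(q^{jk})\le837\,r_j+283\,\big(1+(k-j)_+\big)\,r_k.\tag{15}$$

**Step 6: Mixing the tracks.** A client $m\in V_k$ samples from $\sum_j\gamma_{jk}q^{jk}_t$. The weights sum to one and satisfy $\gamma_{jk}\le\theta_{jk}$, so

$$\sum_j\gamma_{jk}r_j\le r_k\Big(\sum_{l\ge0}2^{-l}+\sum_{l\ge1}3^{-l}\Big)=\frac52r_k,$$

$$\sum_j\gamma_{jk}\big(1+(k-j)_+\big)\le1+\sum_{l\ge1}l\,(2/3)^l=7 .$$

Combining (15) with Step 1 gives

$$R^m_T\le\Big(837\cdot\frac52+283\cdot7\Big)r_k+2r_0\le4076\,r_k\le2\cdot10^4\,\Phi_m .\qquad∎$$
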